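# Optimal Prediction on a Labeled Tree Without the Tree

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cesa-Bianchi, Gentile and Vitale determined, up to constant factors, the minimax number $\mathrm{OPT}(T,K)$ of mistakes for predicting online a binary labeling of cutsize $K$ on a known tree $T$. We ask what is lost if the tree is never disclosed, and the learner predicts many labelings of the same $n$ nodes one after another. We give a deterministic polynomial-time algorithm that makes $\mathcal O\big(\sum_t \mathrm{OPT}(T,K_t)+n\log n\big)$ mistakes simultaneously for every tree $T$, where $K_t$ is the cutsize of the $t$-th labeling on $T$. Both terms are necessary. Predicting with the tree of minimum total cutsize can be worse by a factor of $\log n$. Our algorithm instead learns a tree whose edges are priced by the logarithm of their height, and rests on a constant-factor rounding theorem for this objective.

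## 1 Introduction

Node classification problems tend to come in series. The same genes are annotated with one function after another, and the same users react to one item after another. The labelings in such a series are often regular with respect to a common structure, such as a taxonomy or a network, which the learner has never seen.

When the structure is a known tree $T$, the online problem was solved in [5]. Their algorithm TREEOPT makes $\mathcal O(\mathrm{OPT}(T,K))$ mistakes on every labeling of cutsize $K$. The minimax value $\mathrm{OPT}(T,K)$ depends on the shape of the tree, and ranges from order $K$ on a star to order $K\log(2n/K)$ on a line. So a tree is good for prediction when it has both few cut edges and a favorable shape. These requirements conflict, and it is natural to ask whether an efficient learner can find the best compromise by itself.

We show that it can. Our algorithm receives only the number $n$ of nodes. It predicts labelings $y_1,\dots,y_m$ in turn, each in an adversarial node order. For every tree $T$ on the nodes, its total number of mistakes is

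$$\mathcal O\Big(\sum_{t=1}^m \mathrm{OPT}\big(T,\Phi_T(y_t)\big)+n\log n\Big),\tag{1}$$

where $\Phi_T$ denotes cutsize. The first term is unavoidable even if $T$ is known. The second is the description length of a tree. It is paid only once, and it too is unavoidable. The algorithm is deterministic and runs in polynomial time.

The difficulty in (1) is computational, since a weighted majority vote [22] over $n^{n-2}$ copies of TREEOPT has the same guarantee. The target is not linear in the edges of $T$. It involves a global measure of shape, and the relevant measure changes with the cutsize of each labeling.

We overcome this in two steps. First, we rewire $T$ so that a single linear quantity, the *priced cutsize*, is $\mathcal O(\mathrm{OPT}(T,\Phi_T(y)))$ for all $y$ at once. Second, we give a linear relaxation of priced trees that can be rounded with constant loss in every metric space. The rounding theorem is the main technical result.

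### 1.1 Related work

Online node classification has mostly been studied with the graph given. Nearest neighbor on a linearized spanning tree makes $\mathcal O(K\log(2n/K))$ mistakes [15]. The optimal bound for each tree is from [5], and was followed by algorithms for weighted trees and general graphs [23, 6, 16]. Balcan and Sharma [2] learn a graph from several problem instances, within a parametric family built from given similarities.

Learning a tree under a loss that is additive over edges is well understood. This covers the Chow–Liu method [8], its exponential-weights versions for log loss [3], and online linear optimization over spanning trees [20]. Combining [20] with TREEOPT gives $\mathcal O\big((m+\sum_t\Phi_T(y_t)+n\log n)\log n\big)$ mistakes. This is the closest efficient guarantee we know of, and it can exceed both terms of (1) by a logarithmic factor. Section 4.1 shows that the loss in the first term is real for a learner that aims at minimum cutsize.

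Our problem is also a case of learning a binary relation [11], or of online matrix completion [14, 17, 18]. Those algorithms allow the labelings to be interleaved, which we do not. The mistake bound of [17] has order $(m+n)\log(m+n)$ times the squared margin complexity, so it too pays at least a logarithm per labeling.

The rounding problem is related to hop-constrained network design. For metric bounded-depth trees, published guarantees include a factor $\mathcal O(\log n)$ [1] and a constant for each fixed depth [19]. The methods of [13, 7] lose polylogarithmic factors. We need an absolute constant, for an objective in which the depth is not prescribed.

Several tools are borrowed. The adversary in Lemma 1 is the line-by-line adversary of [5]. Prediction by Ising marginals appears, at zero temperature, in [16]. The entropic update is in the style of [20]. Combining an online update over a relaxation with the decomposition of Carr and Vempala [4] was proposed in [9]. Our rounding uses the ideas of filtering [21] and of charging to moats [10].

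### 1.2 Preliminaries

Let $V=\{1,\dots,n\}$ with $n\ge2$, and let $\log$ denote the binary logarithm. A labeling is a vector $y\in\{-1,+1\}^V$. A $\phi$-edge of a tree $T$ is an edge whose endpoints have different labels, and $\Phi_T(y)$ is the number of $\phi$-edges.

In an *episode*, an adversary presents every node once, in any order. The learner predicts each label and then observes it. As in [5], for $1\le K<n$ we let $\mathrm{OPT}(T,K)$ be the minimax number of mistakes in one episode, for deterministic learners that know $T$, over labelings of cutsize between $1$ and $K$. We set $\mathrm{OPT}(T,0)=\mathrm{OPT}(T,1)$. Our learner plays episodes $t=1,\dots,m$ knowing only $n$.

We add a node $o$ whose label is always $+1$. An **anchored tree** $\tau$ is a tree on $V\cup\{o\}$ rooted at $o$. The **rank** of $v\in V$ is the number of nodes on a longest downward path from $v$. Ranks strictly increase toward the root.

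Put $h_{-1}=0$ and $h_j=2^{2^j}$ for $j\ge0$. The **price** of a positive integer $k$ is
$$c(k)=2^j\qquad\text{when } h_{j-1}<k\le h_j .$$
We will use $\log k\le c(k)\le2\log(k+1)$ and $\sum_{j\ge0}2^j/h_j\le2$. For a pseudometric $d$, define
$$\Psi(\tau,d)=\sum_{v\in V}c\big(\mathrm{rank}(v)\big)\,d\big(v,\mathrm{parent}(v)\big).$$
Let $d_y(a,b)$ be $1$ if $y_a\ne y_b$ and $0$ otherwise. We call $\Psi(\tau,d_y)$ the **priced cutsize** of $y$. We write $d_t$ for $d_{y_t}$, and $\mathbf 1$ for the metric in which distinct points are at distance $1$.

## 2 Lower bounds

We first put the lower bound of [5] in the form we need. Root $T$ arbitrarily, and measure depth and height in edges. For $j\ge0$ let
$$S_j=\{v:\ h_j\text{ divides }\mathrm{depth}(v),\ \ \mathrm{height}(v)\ge h_j\},\qquad s_j=|S_j|.$$

**Lemma 1** *We have $s_j\le n/h_j$ and, for $1\le K<n$,*
$$K+\sum_{j\ge0}2^j\min\{K,s_j\}\le6\,\mathrm{OPT}(T,K).$$

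**Proof:** From each $v\in S_j$ take a downward line with $h_j$ edges. These lines are edge-disjoint, and become node-disjoint when each loses its bottom node. Hence $s_j\le n/h_j$. Without its bottom node, the line taken from a node of $S_{j+1}$ contains $h_{j+1}/h_j=h_j$ nodes of $S_j$. Hence $s_{j+1}\le s_j/h_j$.

Let $a_j=2^j\min\{K,s_j\}$. The adversary labels the root $+1$ and selects $\min\{K,s_j\}$ of the lines. It will place one $\phi$-edge on each and none elsewhere. It treats the lines by increasing depth, so the label of the top node of a line is determined when its turn comes. Bisection among the $h_j$ edges then forces $2^j$ mistakes and determines the $\phi$-edge. Thus $a_j\le\mathrm{OPT}(T,K)$.

The terms $a_j$ with $s_j\ge K$ double at each step, so they sum to at most $2\,\mathrm{OPT}(T,K)$. The remaining terms satisfy $a_{j+1}\le(2/h_j)a_j$, so they sum to at most $3\,\mathrm{OPT}(T,K)$.

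Finally, $K\le\mathrm{OPT}(T,K)$. Take $K+1$ nodes inducing a subtree, force mistakes on the first $K$, and label the last so that both labels occur. Every other node copies its nearest node in the subtree. ■

**Theorem 2** *Fix a deterministic learner.*

*(a) For every $T$ and $1\le K_1,\dots,K_m<n$, labelings with $\Phi_T(y_t)\le K_t$ can force $\sum_t\mathrm{OPT}(T,K_t)$ mistakes.*

*(b) For $n\ge4$ there are a line $T$ and a sequence of labelings that force $\Omega(n\log n)$ mistakes, although $\sum_t\mathrm{OPT}(T,\Phi_T(y_t))=\mathcal O(\sqrt n\log^2n)$.*

**Proof:** For (a), apply the definition of $\mathrm{OPT}$ in each episode.

For (b), contradict every prediction during $m=\lfloor\frac12\log n\rfloor$ episodes. The nodes then have at most $\sqrt n$ distinct label histories. Arrange them on a line $T$ so that equal histories are consecutive. Every $y_t$ has cutsize below $\sqrt n$. At most $2n^K$ labelings have cutsize at most $K$, so the Halving algorithm gives $\mathrm{OPT}(T,K)\le1+K\log n$. ■

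Thus the additive term of (1) cannot be made $o(n\log n)$, even if the first term is multiplied by $n^{1/3}$.

## 3 The optimal algorithm

The algorithm maintains a fractional anchored tree. Before each episode it converts this into a committee of actual trees, whose members vote.

Each member $\tau$ predicts as follows. Draw a random labeling $Y$ with $Y_o=+1$, in which each $v$ independently differs from its parent with probability
$$p_v=2^{-2c(\mathrm{rank}(v))-3}.$$
The rule $\mathrm{MARG}(\tau)$ predicts a most likely label of the current node under this distribution, given the labels revealed in the current episode. The sum-product recursion computes it in polynomial time.

In an anchored tree, a node can travel to $o$ by leaving each node $u$ on its way at step $\mathrm{rank}(u)$. The relaxation allows this journey to be random.

**Definition 3** *Let $Z\supseteq V\cup\{o\}$ be finite and let $H\ge1$. A **fractional tree** over $Z$ with horizon $H$ is a vector $x$ with entries $x_{k,a,b}\in[0,1]$, for $1\le k\le H$ and distinct $a,b\in Z$, having the following property. For each $v\in V$ there is a random sequence $v=X_0,X_1,\dots,X_H=o$ in $Z$, called the walk of $v$, such that*
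$$\Pr(X_{k-1}=a,\ X_k=b)\le x_{k,a,b}\qquad\text{for all }k\text{ and all }a\neq b.$$
*Its cost is $\Psi(x,d)=\sum_{k,a,b}c(k)\,x_{k,a,b}\,d(a,b)$.*

A walk may stay in place for free. An anchored tree is a fractional tree of the same cost, with entries $1$ at the triples $(\mathrm{rank}(v),v,\mathrm{parent}(v))$ and $0$ elsewhere.

Let $P$ be the set of fractional trees with $Z=V\cup\{o\}$ and $H=n$. It has at most $2n^3$ coordinates. A walk is a unit flow in the layered network on the pairs $(k,a)$, so $P$ is the projection of a polytope of polynomial size.

With $D(z,w)=z\ln(z/w)-z+w$, let
$$F_t(x)=\sum_{t'<t}\Psi(x,d_{t'})+\sum_{k,a,b}c(k)\,D\big(x_{k,a,b},n^{-3}\big),$$
and put $C_0=2^{15}$.

> **Algorithm TREELEARN**
> **Parameter:** the number of nodes $n$.
>
> In episode $t=1,2,\dots$:
>
> 1. Find $x_t\in P$ with $F_t(x_t)\le\min_PF_t+1$.
> 2. Find anchored trees $\tau_1,\dots,\tau_q$ and a probability vector $w$ such that $\sum_iw_i\Psi(\tau_i,d_y)\le C_0\Psi(x_t,d_y)+1$ for every labeling $y$.
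> 3. Predict each node by the weighted majority of the rules $\mathrm{MARG}(\tau_i)$. Start from the weights $w_i$, and halve the weight of a rule whenever it errs.

Section 5 shows that the committee in Step 2 exists and that all steps take polynomial time.

## 4 Mistake bound analysis

The analysis has three parts. The priced cutsize bounds the mistakes of MARG. Every tree can be rewired so that its priced cutsize is of the order of $\mathrm{OPT}$. Finally, the points $x_t$ compete with every anchored tree. The first and third parts are proved in the appendix.

**Lemma 4** *In any node order, $\mathrm{MARG}(\tau)$ makes at most $9\,\Psi(\tau,d_y)$ mistakes on $y$.*

**Lemma 5** *For every tree $T$ on $V$ there is an anchored tree $\tau$ with $\Psi(\tau,\mathbf 1)\le18n$ and*
$$\Psi(\tau,d_y)\le48\,\mathrm{OPT}\big(T,\Phi_T(y)\big)\qquad\text{for all }y.$$

**Proof:** Root $T$ as in Section 2. Let $W_{-1}=V$, and for $j\ge0$ let $W_j$ be the closure of $S_j$ under lowest common ancestors, so that $|W_j|\le2s_j$. These sets decrease with $j$, and each nonempty one contains the root of $T$.

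The *level* of $v$ is the largest $j$ with $v\in W_j$. In $\tau$, the parent of the root of $T$ is $o$. The parent of any other node of level $j$ is its nearest proper $T$-ancestor in $W_j$. Levels therefore never decrease along upward paths of $\tau$.

Let $v$ have level $j$ and let $u$ be a $\tau$-descendant of $v$. The $T$-path from $u$ to $v$ avoids $W_{j+1}$. Indeed, the nodes of the $\tau$-path have level at most $j$, and a node skipped by an edge leaving level $i\le j$ lies outside $W_i$. On the other hand, every downward $T$-path with $2h_{j+1}$ nodes has a node of $S_{j+1}$ in its upper half. Hence $\mathrm{rank}(v)<2h_{j+1}\le h_{j+2}$, and the edge leaving $v$ has price at most $2^{j+2}$. By Lemma 1,
$$\Psi(\tau,\mathbf 1)\le2n+\sum_{j\ge0}2^{j+2}\cdot2s_j\le18n .$$

The $T$-paths joining distinct nodes of level $j$ to their $\tau$-parents are edge-disjoint. Otherwise the lowest common ancestor of two such nodes would be, for one of them, a nearer proper ancestor in $W_j$.

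Let $K=\max\{1,\Phi_T(y)\}$. Counting the edge to $o$, at most $K+1\le2K$ nodes of each level disagree with their $\tau$-parent. Therefore
$$\Psi(\tau,d_y)\le4K+\sum_{j\ge0}2^{j+2}\cdot2\min\{K,s_j\},$$
and Lemma 1 completes the proof. ■

**Lemma 6** *For every anchored tree $\tau$,*
$$\sum_{t=1}^m\Psi(x_t,d_t)\le m+e\Big(\sum_{t=1}^m\Psi(\tau,d_t)+3\,\Psi(\tau,\mathbf 1)\ln n+2c(n)\Big).$$

**Theorem 7** *Let $M$ be the number of mistakes of TREELEARN on any labelings $y_1,\dots,y_m$, in any node orders. For every anchored tree $\tau$,*
$$M=\mathcal O\Big(m+\sum_{t}\Psi(\tau,d_t)+\Psi(\tau,\mathbf 1)\log n\Big).\tag{2}$$
*Consequently, for every tree $T$ on $V$,*
$$M=\mathcal O\Big(\sum_{t}\mathrm{OPT}\big(T,\Phi_T(y_t)\big)+n\log n\Big).$$
*The constants are absolute.*

**Proof:** Fix an episode $t$, and let $M_i$ be the number of mistakes of $\mathrm{MARG}(\tau_i)$ in it. The total weight starts at $1$ and never increases. Each mistake of TREELEARN multiplies it by at most $3/4$. By convexity, its final value is
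$$\sum_iw_i2^{-M_i}\ge2^{-\sum_iw_iM_i}.$$
By Lemma 4 and Step 2, the number of mistakes in the episode is thus at most
$$\frac{\sum_iw_iM_i}{\log(4/3)}\le22\big(C_0\Psi(x_t,d_t)+1\big).$$
Summing over $t$ and applying Lemma 6 gives (2). For the second claim, take $\tau$ from Lemma 5. The term $m$ is absorbed because $\mathrm{OPT}\ge1$. ■

### 4.1 Comparison to the minimum cutsize tree

The obvious tree to learn is the minimizer of $\sum_t\Phi_T(y_t)$, a minimum spanning tree for the Hamming distance between label histories. It can be a poor choice even if it is supplied in advance.

**Proposition 8** *For all large $n$ and all $q\ge1$ there is a sequence of $q(n+2)$ episodes on which TREEOPT, run on the unique tree of minimum total cutsize, makes $\Omega(qn\log n)$ mistakes, while TREELEARN makes $\mathcal O(qn+n\log n)$.*

**Proof:** For $i=-1,\dots,n$, take $q$ copies of the labeling that is positive exactly on $\{i,i+1,i+2\}\cap V$. Nodes $u$ and $v$ disagree in $2q\min\{|u-v|,3\}$ episodes. The unique minimizer is therefore the line $1,\dots,n$, on which TREEOPT is the nearest neighbor rule [5].

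In each episode, first present the positive node adjacent to a longest negative stretch. Then present the nodes of that stretch at distances $3^r,3^{r-1},\dots,1$ from it, with $r$ as large as possible. Each of these $\Omega(\log n)$ nodes is misclassified.

Now let $T$ be a star. Repeating the label of the last leaf seen shows that $\mathrm{OPT}(T,K)\le2K+2$. All but $3q$ of the labelings have cutsize at most $3$ on $T$. Hence $\sum_t\mathrm{OPT}(T,\Phi_T(y_t))=\mathcal O(qn)$, and Theorem 7 applies. ■

## 5 Efficient implementation

The implementation rests on the following theorem.

**Theorem 9** *For every fractional tree $x$ over $Z$ and every metric $d$ on $Z$, there is an anchored tree $\tau$ on $V\cup\{o\}$ with $\Psi(\tau,d)\le C_0\Psi(x,d)$. For rational data it can be found in polynomial time.*

Write $L=\Psi(x,d)$. We first build a provisional tree whose ranks are under control but whose edges are too long. We then replace most of its edges by short lines. This raises ranks polynomially, which raises prices only by a constant factor.

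**Radii.** For the walk of $v\in V$, let $\Delta_k=\max_{k'\le k}d(v,X_{k'})$. Put $q_k=\frac12+\frac1{2(k+1)}$. Let $r_0(v)=0$, and for $1\le k\le H$ let $r_k(v)$ be the least $r\ge r_{k-1}(v)$ such that $\Pr(\Delta_k\le r)\ge q_k$. Set $r_k(o)=0$. Note that $r_H(v)\ge d(v,o)$.

**The provisional tree.** Let $A_0=V\cup\{o\}$. For $k=1,\dots,H$, scan $A_{k-1}$ by nondecreasing $r_k$, starting with $o$. Put $v$ in $A_k$ unless some $u$ already in $A_k$ has $d(v,u)\le8r_k(v)$. In that case drop $v$, and record
$$k(v)=k,\qquad\pi(v)=u,\qquad\delta(v)=d(v,u).$$
Then $A_H=\{o\}$. Set $A_k=\{o\}$ for $k>H$, and $k(o)=\infty$. By construction $k(\pi(v))>k(v)$, and
$$d(u,v)>8\max\{r_k(u),r_k(v)\}\qquad\text{for distinct }u,v\in A_k.\tag{3}$$

**Classes and groups.** For $j\ge0$ let $U_j=A_{h_{j-1}}$. The nodes of $U_j\setminus U_{j+1}$ form *class* $j$. They are the nodes with $c(k(v))=2^j$.

With $B=h_j^4$, split class $j$ into *groups*
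$$Q=\{v\in U_j\setminus U_{j+1}:\ B^i\le\delta(v)<B^{i+1}\},\qquad i\in\mathbb Z .$$
Each nonempty group comes with its class $j$, its value of $B$, and the two scales $\eta=B^{i-1}$ and $R=B^{i+1}$. We suppress their dependence on $Q$.

Let $\Gamma_Q$ be the complete graph on $Q\cup\{*\}$. An edge $uv$ within $Q$ has weight $d(u,v)$, and the edge from $v$ to $*$ has weight $\min\{R,d(v,U_{j+1})\}$. Let $\mu_Q$ be the weight of a minimum spanning tree of $\Gamma_Q$. The next two lemmas are proved in the appendix.

**Lemma 10** $\ \sum_Q2^j\eta\,|Q|\le48L$.

**Lemma 11** $\ \sum_Q2^j\mu_Q\le\sum_Q2^j\eta\,|Q|+512L$.

**Proof of Theorem 9:** For each group $Q$, delete $*$ from a minimum spanning tree of $\Gamma_Q$. Each remaining subtree has one node that was adjacent to $*$, called its *gate*. List the subtree in depth-first preorder from its gate. The distances between consecutive nodes sum to at most twice the weight of the subtree.

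Cut the list into *pieces* of $B^2$ consecutive nodes, the last possibly shorter. Join consecutive nodes within each piece. Then give each piece one *exit edge*:

- If the piece is first in its list and the edge from the gate to $*$ has weight less than $R$, join the gate to a nearest node of $U_{j+1}$.
- Otherwise take a node $v$ of the piece with largest $k(v)$, and join it to $\pi(v)$. This edge has length less than $R$.

The exit edge of a first piece is no longer than the weight of the edge from its gate to $*$. There are at most $|Q|/B^2$ other pieces, and $R/B^2=\eta$. So the edges created for $Q$ have total length at most $2\mu_Q+\eta|Q|$.

Let the *key* of a piece be the largest $k(v)$ in it. Every exit edge leads to $o$ or to a piece with a strictly larger key. Orienting each piece toward its exit edge therefore gives an anchored tree $\tau$.

An upward path ending in class $j$ visits pieces with distinct keys in $\{1,\dots,h_j\}$. Each of these pieces has at most $h_j^8$ nodes. A node of class $j$ thus has rank at most $h_j^9\le h_{j+4}$, and price at most $16\cdot2^j$. By Lemmas 10 and 11,
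$$\Psi(\tau,d)\le16\sum_Q2^j\big(2\mu_Q+\eta|Q|\big)\le16\,(3\cdot48+1024)\,L\le C_0L .$$

For the running time, compute each walk as a flow and decompose it into polynomially many paths. This gives the radii. The rest consists of $H$ scans and at most $n$ minimum spanning trees. ■

**Theorem 12** *The committee in Step 2 always exists, and episode $t$ of TREELEARN can be run in time polynomial in $n$ and $\log t$.*

**Proof:** On $[0,1]$, the convex function $D(\cdot,n^{-3})$ is within $1/(4n^3c(n))$ of a maximum of polynomially many rational affine functions, obtained from tangents on a grid. This substitution changes $F_t$ by at most $1/2$. Step 1 thus reduces to a linear program of polynomial size.

For Step 2 we follow [4]. Let $\mathcal M$ be the polytope of pseudometrics on $V\cup\{o\}$ with values in $[0,1]$. It contains every $d_y$. Given $d\in\mathcal M$, apply Theorem 9 to the metric $d+\varepsilon\mathbf 1$, where $\varepsilon=1/(4C_0n^3c(n))$. This yields a tree with $\Psi(\tau,d)\le C_0\Psi(x_t,d)+\frac12$. Hence the linear system
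$$d\in\mathcal M,\qquad\Psi(\tau,d)\ge C_0\Psi(x_t,d)+1\quad\text{for all anchored }\tau$$
is infeasible, and we have a polynomial-time separation oracle for it.

Given such an oracle for an infeasible rational system whose inequalities have polynomial encoding length, the ellipsoid method finds an infeasible subsystem in polynomial time [12, Chapter 6]. Let $\tau_1,\dots,\tau_q$ be the trees in this subsystem. Then
$$\max_{d\in\mathcal M}\ \min_i\ \big(\Psi(\tau_i,d)-C_0\Psi(x_t,d)\big)\le1 .$$
The minimax theorem gives the required $w$. Since $\mathcal M$ is described by $\mathcal O(n^3)$ inequalities, $w$ can be computed by linear programming. Step 3 runs polynomially many copies of MARG. ■

## 6 Application to latent trees and graphs

In a taxonomy or a phylogeny, the internal nodes are usually not observed. The same algorithm competes with these trees as well.

**Corollary 13** *Let $T$ be a tree on $N$ nodes that include $V$, and let $\bar y_t$ be any extension of $y_t$ to $T$. Then TREELEARN makes*
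$$\mathcal O\Big(\sum_t\mathrm{OPT}\big(T,\Phi_T(\bar y_t)\big)+N\log n\Big)$$
*mistakes, where $\mathrm{OPT}$ refers to the game on all $N$ nodes.*

**Proof:** Lemma 5 gives an anchored tree $\bar\tau$ on the nodes of $T$ together with $o$. It is a fractional tree over this set, with horizon $N$. Apply Theorem 9 to $\bar\tau$ and the metric $\sum_td_{\bar y_t}+(\log n)\mathbf 1$, and use the resulting tree in (2). ■

If every unobserved node has degree at least three, then $N<2n$ and the additive term is again $\mathcal O(n\log n)$.

For a connected graph $G$, let $\Phi_R(y)$ be the sum of the effective resistances of its $\phi$-edges. By Kirchhoff's theorem, this is the expected cutsize of a uniformly random spanning tree. When $G$ is known, [5] obtains $\mathcal O(\Phi_R(y)\log n)$ expected mistakes. Over many episodes, neither knowledge of $G$ nor randomization is needed.

**Corollary 14** *For every connected graph $G$ on $V$, TREELEARN makes*
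$$\mathcal O\Big(\sum_t\big(1+\Phi_R(y_t)\big)\ln\frac{en}{1+\Phi_R(y_t)}+n\log n\Big)$$
*mistakes.*

**Proof:** Let $g(z)=z\ln(en/z)$, which is concave and increasing on $[1,n]$. The Halving bound gives $\mathrm{OPT}(T,K)=\mathcal O(g(1+K))$. Theorem 7 holds for every spanning tree of $G$. Average it over a uniformly random one and apply Jensen's inequality. ■

## 7 Further research

Three questions remain. First, TREELEARN uses the ellipsoid method and our constants are large, so it is not fast in the sense of [5]. A combinatorial implementation would be valuable.

Second, we use the fact that each episode eventually reveals all labels. We do not know whether (1) is attainable in polynomial time when episodes are partial or interleaved.

Third, the term $n\log n$ is optimal in the worst case over trees, but a star is described by only $\log n$ bits. One may ask for an efficient algorithm whose additive term is the logarithm of the number of trees on $V$ isomorphic to $T$.

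## References

[1] E. Althaus, S. Funke, S. Har-Peled, J. Könemann, E. Ramos, and M. Skutella. Approximating $k$-hop minimum-spanning trees. *Operations Research Letters*, 33, 2005.

[2] M.-F. Balcan and D. Sharma. Data driven semi-supervised learning. In *NeurIPS*, 2021.

[3] A. Bhattacharyya, S. Gayen, P. George John, S. Sen, and N. V. Vinodchandran. Distribution learning meets graph structure sampling. arXiv:2405.07914.

[4] R. Carr and S. Vempala. Randomized metarounding. *Random Structures and Algorithms*, 20, 2002.

[5] N. Cesa-Bianchi, C. Gentile, and F. Vitale. Fast and optimal prediction on a labeled tree. In *COLT*, 2009.

[6] N. Cesa-Bianchi, C. Gentile, F. Vitale, and G. Zappella. Random spanning trees and the prediction of weighted graphs. *JMLR*, 14, 2013.

[7] C. Chekuri and R. Jain. Approximation algorithms for hop constrained and buy-at-bulk network design via hop constrained oblivious routing. arXiv:2404.16725.

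[8] C. Chow and C. Liu. Approximating discrete probability distributions with dependence trees. *IEEE Transactions on Information Theory*, 14, 1968.

[9] T. Fujita, K. Hatano, and E. Takimoto. Combinatorial online prediction via metarounding. In *ALT*, 2013.

[10] M. Goemans and D. Williamson. A general approximation technique for constrained forest problems. *SIAM Journal on Computing*, 24, 1995.

[11] S. Goldman, R. Rivest, and R. Schapire. Learning binary relations and total orders. *SIAM Journal on Computing*, 22, 1993.

[12] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[13] B. Haeupler, D. E. Hershkowitz, and G. Zuzic. Tree embeddings for hop-constrained network design. In *STOC*, 2021.

[14] E. Hazan, S. Kale, and S. Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. In *COLT*, 2012.

[15] M. Herbster, G. Lever, and M. Pontil. Online prediction on large diameter graphs. In *NIPS*, 2008.

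[16] M. Herbster, S. Pasteris, and S. Ghosh. Online prediction at the limit of zero temperature. In *NIPS*, 2015.

[17] M. Herbster, S. Pasteris, and M. Pontil. Mistake bounds for binary matrix completion. In *NIPS*, 2016.

[18] M. Herbster, S. Pasteris, and L. Tse. Online matrix completion with side information. In *NeurIPS*, 2020.

[19] E. Kantor and D. Peleg. Approximate hierarchical facility location and applications to the bounded depth Steiner tree and range assignment problems. *Journal of Discrete Algorithms*, 7, 2009.

[20] W. Koolen, M. Warmuth, and J. Kivinen. Hedging structured concepts. In *COLT*, 2010.

[21] J.-H. Lin and J. Vitter. $\epsilon$-approximations with minimum packing constraint violation. In *STOC*, 1992.

[22] N. Littlestone and M. Warmuth. The weighted majority algorithm. *Information and Computation*, 108, 1994.

[23] F. Vitale, N. Cesa-Bianchi, C. Gentile, and G. Zappella. See the tree through the lines: the Shazoo algorithm. In *NIPS*, 2011.

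## A Proofs

**Proof of Lemma 4:** We have $p_v\le1/(8\,\mathrm{rank}(v)^2)$, and ranks along a path to $o$ are distinct. A union bound gives $\Pr(Y_v=+1)\ge1-\pi^2/48\ge3/4$ for all $v$.

Let $S$ consist of $o$ and the revealed nodes. Let $\sigma$ be any labeling of $S$ with $\sigma_o=+1$, and let $v\notin S$. We claim that for both labels $b$,
$$\Pr(Y_v=b\mid Y_S=\sigma)\le\Pr(Y_v=+1\mid Y_S\equiv+1).\tag{4}$$
This is the standard monotonicity of ferromagnetic Ising models, and on a tree it can be checked directly.

Re-root the tree at $v$. The conditional log-odds $z_v$ of $Y_v=+1$ is given by the following recursion. For $u\in S$, set $z_u=\sigma_u\cdot\infty$. For $u\notin S$, let $z_u$ be the sum, over the children $u'$ of $u$, of
$$\ln\frac{(1-p)e^{z_{u'}}+p}{p\,e^{z_{u'}}+1-p},$$
where $p<1/2$ is the flip probability of the edge $uu'$. This expression is odd and increasing in $z_{u'}$. By induction, $|z_u|$ is at most the value of $z_u$ under the all-positive labeling of $S$. This proves (4).

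Averaging (4) over $\sigma$ with $b=+1$ shows that its right side is at least $3/4$.

Now expand $\Pr(Y=y)/\Pr(Y\equiv+1)$ by the chain rule, in the order of presentation. By (4) every factor is at most $1$. At a mistake, the factor is at most $(1/2)/(3/4)=2/3$. The whole ratio equals
$$\prod_{v:\ y_v\ne y_{\mathrm{parent}(v)}}\frac{p_v}{1-p_v}\ \ge\ 2^{-5\Psi(\tau,d_y)} .$$
So there are at most $5\Psi(\tau,d_y)/\log(3/2)\le9\Psi(\tau,d_y)$ mistakes. ■

**Proof of Lemma 6:** Let $x^*$ minimize $F_t$ over $P$, with value $F_t^*$. The set $P$ is convex and contains the all-ones vector, and $D(\cdot,w)$ has slope $-\infty$ at $0$. So all entries of $x^*$ are positive. First-order optimality gives
$$F_t(x)\ge F_t^*+\sum_{k,a,b}c(k)\,D(x_{k,a,b},x^*_{k,a,b})\qquad\text{for all }x\in P.\tag{5}$$
For $z\ge0$, $w>0$ and real $\beta$, minimizing over $z$ shows that
$$D(z,w)+\beta z\ge(1-e^{-\beta})\,w.\tag{6}$$

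Add $\Psi(x,d_t)$ to both sides of (5), and use (6) with $\beta=d_t(a,b)\in\{0,1\}$. This gives
$$F^*_{t+1}\ge F^*_t+(1-1/e)\,\Psi(x^*,d_t).$$
Next use (5) at $x=x_t$, and (6) with $\beta=-d_t(a,b)$. This gives
$$\Psi(x_t,d_t)\le1+(e-1)\Psi(x^*,d_t)\le1+e\,(F^*_{t+1}-F^*_t).$$

Sum over $t$, and use $F_1^*\ge0$ and $F^*_{m+1}\le F_{m+1}(\tau)$. Since $D(1,n^{-3})\le3\ln n$ and $D(0,n^{-3})=n^{-3}$,
$$F_{m+1}(\tau)\le\sum_t\Psi(\tau,d_t)+3\,\Psi(\tau,\mathbf 1)\ln n+2c(n).\qquad■$$

**Proof of Lemma 10:** Suppose $r_k(v)>r_{k-1}(v)$. By minimality, $\Pr(\Delta_k<r_k(v))\le q_k$. So with probability at least $q_{k-1}-q_k=\frac1{2k(k+1)}$, we have both $\Delta_{k-1}\le r_{k-1}(v)$ and $\Delta_k\ge r_k(v)$. In that event, step $k$ starts within distance $r_{k-1}(v)$ of $v$ and has length at least $r_k(v)-r_{k-1}(v)$. Therefore
$$r_k(v)-r_{k-1}(v)\le2k(k+1)\sum_{a:\ d(v,a)\le r_{k-1}(v)}\ \sum_{b\ne a}x_{k,a,b}\,d(a,b).$$
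This also holds when the two radii are equal.

By (3), the balls in this sum are disjoint as $v$ ranges over $A_{k-1}$. The sets $A_k$ are nested and all prices are at least $1$, so
$$\sum_{v\in A_{k-1}}r_k(v)\le\sum_{k'=1}^{k}\ \sum_{v\in A_{k'-1}}\big(r_{k'}(v)-r_{k'-1}(v)\big)\le2k(k+1)L .$$

A node dropped at step $k$ has $\delta(v)\le8r_k(v)$. The values $\delta(v)$ in class $j$ therefore sum to at most $16h_j^2(h_j+1)L\le24h_j^3L$. Each $v\in Q$ has $\eta\le\delta(v)/h_j^4$. Hence
$$\sum_Q2^j\eta|Q|\le24L\sum_j2^j/h_j\le48L.\qquad■$$

**Proof of Lemma 11:** For $v$ in class $j$, put $\rho(v)=r_{h_{j-1}}(v)$. Both $v$ and $\pi(v)$ lie in $U_j$, so (3) gives
$$8\rho(v)<d(v,U_j\setminus\{v\})\le\delta(v).\tag{7}$$

*Step 1: reduction to cells.* Let $N_Q(\theta)$ count the components not containing $*$ in the subgraph of $\Gamma_Q$ formed by the edges of weight at most $\theta$. Kruskal's algorithm gives $\mu_Q=\int_0^RN_Q(\theta)\,d\theta$.

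A *cell* of $Q$ is a pair $(\theta,C)$, where $\theta\in[\eta,R)$ is an integer power of two and $C$ is a component counted by $N_Q(\theta)$. Thus
$$d(C,Q\setminus C)>\theta\qquad\text{and}\qquad d(C,U_{j+1})>\theta.\tag{8}$$
The function $N_Q$ is nonincreasing and at most $|Q|$, and $\eta$ and $R$ are powers of two. So $\mu_Q$ is at most $\eta|Q|$ plus the sum of $\theta$ over the cells of $Q$.

Call a cell *ripe* if some $v\in C$ has $\rho(v)\le\theta/4$. If $(\theta,C)$ is not ripe and $v\in C$, then (7) gives $2\theta<d(v,U_j\setminus\{v\})<R$. Hence $C=\{v\}$, and $(2\theta,\{v\})$ is also a cell.

For a fixed $v$, the thresholds of its unripe cells sum to less than twice the largest of them. Twice the largest is the threshold of a ripe cell on $\{v\}$. Consequently
$$\mu_Q\le\eta|Q|+2\sum_{\text{ripe cells of }Q}\theta .$$
It remains to prove
$$\sum_Q\ \sum_{\text{ripe cells of }Q}2^j\theta\le256L.\tag{9}$$

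*Step 2: each ripe cell is paid for by long steps of high price.* For a ripe cell $(\theta,C)$ of class $j$, let $f(z)$ be the length of the interval
$$[\theta/4,\theta/2]\cap[d(z,C),\infty).$$
The function $f$ is $1$-Lipschitz, and $f(o)=0$ by (8).

Follow the walk of a node $v\in C$ with $\rho(v)\le\theta/4$. With probability at least $1/2$, it is within distance $\rho(v)$ of $v$ at time $h_{j-1}$. In that event $f$ falls from $\theta/4$ to $0$ during the steps $k>h_{j-1}$. The steps $k$ of length less than $\theta/(16k^2)$ account for at most $\pi^2\theta/96<\theta/8$ of this fall. Taking expectations,
$$\frac\theta{16}\le\sum_{\substack{k,a,b:\ c(k)\ge2^j,\\ \theta\le16k^2d(a,b)}}x_{k,a,b}\,\big[f(a)-f(b)\big]_+ .\tag{10}$$

Say that the cell *charges* $2^j[f(a)-f(b)]_+$ to each triple in this sum. We will show that a triple $(k,a,b)$ receives a total charge of at most $16\,c(k)\,d(a,b)$. Multiplying (10) by $2^j$ and summing over ripe cells then gives (9).

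*Step 3: the charge from one group.* Fix $(k,a,b)$ and put $\ell=d(a,b)$. A positive charge requires $d(a,C)<\theta/2$. By (8), for given $Q$ and $\theta$ at most one $C$ satisfies this, and then $d(a,C)=d(a,Q)$. In that case $f(a)-f(b)$ is at most the length of
$$[\theta/4,\theta/2]\cap\big[d(a,Q),\,d(a,Q)+\ell\big].$$
For distinct powers of two $\theta<R$, the intervals $[\theta/4,\theta/2]$ have disjoint interiors and lie in $[0,R]$. So one group charges at most $2^j\min\{\ell,R\}$ in total.

*Step 4: different classes charge at different scales.* Let $\alpha_j=d(a,U_j)$, which is nondecreasing in $j$. Suppose a cell of class $j$ makes a positive charge. Then $\alpha_j\le d(a,C)<\theta/2$. By (8) and the triangle inequality, also $\alpha_{j+1}>\theta/2$. So $\theta\in(2\alpha_j,2\alpha_{j+1})$. Define
$$I_j=(2\alpha_j,2\alpha_{j+1})\cap[\ell,16k^2\ell].$$
Let $\lambda_j=\log(\sup I_j/\inf I_j)$, with $\lambda_j=0$ if $I_j$ is empty. The intervals $I_j$ are disjoint, so
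$$\sum_j\lambda_j\le\log(16k^2)\le6\,c(k).$$

Divide the groups of class $j$ into three kinds, and apply Step 3 to each.

- The groups with $R\le\ell$ charge at most $2\cdot2^j\ell$ together, because their values of $R$ are distinct powers of $B$.
- At most two groups have $\eta\le\ell<R$. They charge at most $2\cdot2^j\ell$ together.
- A group with $\eta>\ell$ makes a positive charge only if $[B^{i-1},B^{i+1})$ meets $I_j$. This happens for at most $3+\lambda_j/\log B=3+\lambda_j/2^{j+2}$ values of $i$. Each such group charges at most $2^j\ell$.

Class $j$ therefore charges at most $(7\cdot2^j+\lambda_j/4)\,\ell$. Only the classes with $2^j\le c(k)$ charge at all, so the total is at most
$$\big(14\,c(k)+\tfrac32\,c(k)\big)\,\ell\le16\,c(k)\,\ell .$$
This proves (9), and the lemma. ■
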